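# A Sharp Bit-Length Threshold for Stratified Limit-Linear Datalog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified limit-linear programs form a decidable rule language for declarative data analysis. They are known to capture $\Delta_2^p$ on ordered finite structures, but their intended inputs also contain integers written in binary. In this paper, we determine how long these integers may be. On ordered datasets with $n$ facts and integers of at most $g(n)$ bits, the language captures $\Delta_2^p$ if and only if $g$ is polynomially bounded. The lower bound is unconditional and holds on average: once the length of a random input integer exceeds a program-dependent polynomial in the size of the other data, the program predicts its second leading bit with only exponentially small advantage. We also characterise the language exactly on ordered datasets in which all integers but one have polynomial length. There it captures the version of $\Delta_2^p$ in which time is measured in the number of facts and integers are accessed through residues and size tests.

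## 1 Introduction

In declarative data analysis, the user says what should be computed and leaves the method to a query engine. Rule languages for this purpose must combine recursion with arithmetic, which makes reasoning undecidable in general. Kaminski et al. [2017] recovered decidability with *limit-linear programs*, in which derived numeric predicates retain only a bound and multiplication is restricted. For instance, if $\mathit{period}$ lists positive integers and $C$ is a max predicate, then the following rules compute the least common multiple of these integers.

$$\to C(1)\tag{1}$$
$$C(m)\wedge(1\le m)\wedge \mathit{period}(k)\wedge(m\doteq k\times y+z)\wedge(0<z<k)\to C(m+1)\tag{2}$$

Kaminski et al. [2018] added stratified negation, proved fact entailment $\Delta_2^p$-complete in data complexity, and conjectured that the language captures $\Delta_2^p$. Capture was later established in the sense of descriptive complexity, whose inputs are ordered finite structures [Kaminski et al., 2022].

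Data analysis, however, is about numbers, and the length of a number need not be related to the number of facts. Rules (1) and (2) work on integers of any length. It is thus natural to ask how far the capture result extends to numeric data.

In this paper, we answer this question. Suppose that ordered datasets with $n$ facts may contain integers of up to $g(n)$ bits. We show that $\Delta_2^p$ is captured exactly when $g$ is polynomially bounded (Theorem 12). The positive direction holds even if the data consists of many numbers and a single object, so that a program can store only a constant number of values. The negative direction holds for the query asking whether a number begins with the bits $11$. Beyond polynomial length, no program answers it noticeably better than a coin toss.

Both directions come from a description of what programs can learn about a long integer. If all other integers have polynomial length, then programs are exactly as expressive as $\Delta_2^p$ machines that may reduce the long integer modulo, and compare it with, numbers of polynomial length (Theorem 10).

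The closest earlier results concern a fixed formula with a growing parameter. Optima of integer programs whose coefficients are polynomials in $t$ are eventually quasi-polynomial in $t$ [Calegari and Walker, 2013; Shen, 2018], and this extends to Presburger formulas [Bogart et al., 2017]. Applied stratum by stratum, the latter result would already exclude capture for unrestricted integers. Mansutti and Starchak [2025] studied the complexity of the existential fragment of this logic. Making all computed values polynomial along an arithmetic progression is also a classical lower-bound method for machines with integer division [Mansour et al., 1991].

Periodicity alone cannot locate our threshold, since programs can recognise powers of two of *exponential* length (Proposition 13). We need instead a normal form with polynomial bounds, uniform in the dataset, for constraints that involve universal quantification.

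Full proofs appear in the appendix.

## 2 Preliminaries

We recall the language of Kaminski et al. [2018] and fix our notion of expressibility.

**Syntax.** A predicate is either an *object* predicate, with no numeric position, or has one numeric position and is *ordinary*, *min* or *max*. The last two kinds are *limit* predicates. Ordinary predicates occur in heads only of ground facts. Rule bodies consist of function-free literals and of comparisons between terms built with $+$, $-$ and $\times$. Each object variable occurs in a positive body literal, and $\doteq$ abbreviates two inequalities.

For a max predicate $A$, the expression $\lceil A(\mathbf x,m)\rceil$ abbreviates
$$A(\mathbf x,m)\wedge\mathsf{not}\,A(\mathbf x,m')\wedge(m'\doteq m+1).$$
For a min predicate, $m-1$ replaces $m+1$. A numeric variable is *guarded* if it occurs in a positive ordinary literal, or as $m$ or $m'$ in such an expression.

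A rule is *limit-linear* if its numeric terms have degree at most one in the unguarded variables, and each numeric variable of a negative ordinary literal also occurs in a positive ordinary literal. The original definition also prescribes how terms are written. That format is reached by naming each monomial with a fresh variable, using a fresh variable equal to $1$ in monomials that have no unguarded factor.

From now on, *program* means a finite set of limit-linear rules that is stratified in the usual sense.

**Semantics.** A *slot* is a derived object or limit predicate together with a tuple of objects. A *state* assigns a value $v\in\mathbb Z\cup\{-\infty,+\infty\}$ to each slot. For a max slot, $A(\mathbf a,k)$ holds when $k\le v$. For a min slot, it holds when $-k\le v$. Object slots take only the values $-\infty$ (false) and $+\infty$ (true).

A state is a *model* if, together with the given facts, it satisfies all rules. The *materialisation* is built stratum by stratum, each time taking the pointwise least values that satisfy the rules of the stratum. If slots are listed with lower strata first, then the materialisation is the *lexicographically least model*: on the first stratum where another model differs from it, that model is pointwise greater or equal. We write $\mathcal P\cup\mathcal D\models\alpha$ if $\alpha$ holds in the materialisation.

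**Queries.** A *schema* is a finite set of object and ordinary predicates, and a *dataset* $\mathcal D$ is a finite set of ground facts over a schema. It is *ordered* if its $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ facts enumerate its objects. We write $|\mathcal D|$ for the number of facts and $\|\mathcal D\|$ for the size with integers in binary. An integer $k$ has at most $\ell$ bits if $|k|<2^\ell$.

A *query* is a set of ordered datasets over a schema that is closed under renaming of objects. Let $\mathcal P$ mention no objects and have no schema predicates in heads. It *expresses* a query on a class $\mathbf K$ of datasets if, for $\mathcal D\in\mathbf K$, we have $\mathcal P\cup\mathcal D\models\mathit{goal}$ exactly when $\mathcal D$ belongs to the query.

For fixed $\mathcal P$, entailment is in $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ with respect to $\|\mathcal D\|$ [Kaminski et al., 2018]. Programs *capture* $\Delta_2^p$ on $\mathbf K$ if, conversely, each $\Delta_2^p$ query over each schema is expressible on $\mathbf K$.

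## 3 Residue Queries

We first introduce a class of queries that programs can express regardless of the length of the integers.

**Definition 1.** Let $k_1<\dots<k_m$ be the integers of an ordered dataset $\mathcal D$. The *skeleton* of $\mathcal D$ is obtained by replacing each object with its position, and each $k_j$ with $j$ and the sign of $k_j$. Given $j$ and a binary number $q\ge1$, the *residue oracle* returns $|k_j|\bmod q$ and says whether $|k_j|<q$.

A query is in $\Delta_2^p[\mathrm{res}]$ if it is decided from the skeleton by a deterministic machine that may ask whether a nondeterministic machine accepts. Both machines have the residue oracle and run in time polynomial in $|\mathcal D|$.

One call to the oracle reveals an integer of polynomial length. Much longer integers are not entirely hidden either.

**Example 2.** Suppose that $t>0$ has at most $2^m$ bits, where $m$ is polynomial in $|\mathcal D|$. We can decide as follows whether $t$ is a power of two. If $t=2^j$, then $t\bmod(2^\rho-1)$ determines $j\bmod\rho$ for each prime $\rho$. The first $m$ primes thus leave at most one candidate $j<2^m$. One nondeterministic question then asks whether $t\not\equiv2^j\pmod q$ for some $q\le2^{m+3}$. If there is no such $q$, then $t=2^j$, because $\operatorname{lcm}(1,\dots,x)\ge2^x$ for $x\ge7$ [Nair, 1982]. $\lhd$

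**Theorem 3.** *Each query in $\Delta_2^p[\mathrm{res}]$ is expressible on the class of all ordered datasets, by a program with at most nine strata.*

The difficulty is storage. Slots are indexed by objects only, so a program cannot keep one value for each input integer. We therefore use rules like (1) and (2) to construct pairwise coprime moduli indexed by tuples of data elements. As in Gödel's coding of sequences, a single integer then represents an entire array. A counter searches for an integer that represents a correct computation, in the manner of the hardness proof of Kaminski et al. [2018].

## 4 Programs over One Long Integer

We next prove a converse of Theorem 3 for datasets with a single long integer.

**Definition 4.** A *template* $\mathcal D$ is a dataset in which some numeric arguments are the symbols $T$ or $-T$. Its *size* $s$ counts these as single symbols. The dataset $\mathcal D[t]$ is obtained by substituting $t$ for $T$.

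A *name of size $N$* is an expression $f(T)/q$, where $f\in\mathbb Z[T]$ has degree at most $N$ and coefficients of magnitude at most $2^N$, and $q$ is an integer with $1\le q\le2^N$. For a given $t\ge2$, an integer is *$N$-short* if it is the value at $t$ of such a name.

We say *short* when $N$ is bounded by a polynomial in $s$ that depends only on the program. In particular, the bound does not depend on $t$. Our argument has three steps.

*Step 1.* We show that integer programs with short coefficients have short optimal solutions (Lemma 5).

*Step 2.* Satisfaction of a rule says that an integer program of bounded dimension has *no* solution. We show that this has short certificates (Lemma 7), and deduce that the materialisation is short (Lemma 8).

*Step 3.* For large $t$, the validity of a short certificate depends on $t$ only through the integrality of its names, which is a congruence condition. This yields a normal form (Theorem 9).

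For the first step, we use a quantitative version of the base-$t$ method of Chen et al. [2012]. Note that the objective function is unrestricted.

**Lemma 5.** *There is a polynomial $\pi$ with the following property. Let $t\ge2$, let $A$ have at most $N$ rows and at most $N$ columns, and let all entries of $A$ and $\mathbf b$ be $N$-short. If a linear function attains a minimum on the integer solutions of $A\mathbf x\le\mathbf b$, then it does so at a point with $\pi(N)$-short coordinates.*

Our certificates are branching trees in the style of Lenstra [1983], with the right-hand side left as a parameter as in [Kannan, 1992; Eisenbrand and Shmonin, 2008]. Let $\omega_d$ be the flatness constant of dimension $d$, recalled in Appendix B, and let $\omega=\lceil\omega_d\rceil+1$.

**Definition 6.** A *certificate* $C$ for $A\in\mathbb Z^{m\times d}$, together with its linear system $\Sigma_C(\mathbf b,\mathbf w)$, has one of two forms.

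- A *leaf* is a row vector $\mu\in\mathbb N^m$ with $\mu A=0$. Its system is $\mu\mathbf b\le-1$.
- For $d\ge1$, a *branch* has a unimodular matrix $U$, row vectors $\mu,\nu\in\mathbb N^m$ and an integer $\delta\ge1$ such that
$$\mu AU=(\delta,0,\dots,0)=-\nu AU.$$
It also has certificates $C_0,\dots,C_\omega$ for $A'$, where $AU=(\mathbf a\mid A')$ and $\mathbf a$ is the first column. Its system, with fresh variables $w,\mathbf w_0,\dots,\mathbf w_\omega$, is
$$\mu\mathbf b\le\delta(w+\omega),\qquad \nu\mathbf b\le-\delta w,\qquad \Sigma_{C_j}(\mathbf b-(w+j)\mathbf a,\mathbf w_j)\quad(0\le j\le\omega).$$

The number of integers in a certificate is bounded in terms of $m$ and $d$.

**Lemma 7.** *Fix $m$ and $d$, and let $A\in\mathbb Z^{m\times d}$ and $\mathbf b\in\mathbb Z^m$.*

1. *If $C$ is a certificate for $A$ and $\Sigma_C(\mathbf b,\mathbf w)$ holds for some integers $\mathbf w$, then $A\mathbf y\le\mathbf b$ has no integer solution.*
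2. *If $A\mathbf y\le\mathbf b$ has no integer solution and the entries of $A$ are $N$-short, then such $C$ and $\mathbf w$ exist with all integers of $C$ being $\mathrm{poly}(N)$-short.*

The second claim assumes nothing about $\mathbf b$. This matters because $\mathbf b$ will contain the values of the current stratum, which are not yet known to be short.

As explained in Appendix B, a state is a model exactly when polynomially many *violation systems* $A\mathbf y\le\mathbf b$ of bounded dimensions have no integer solutions. A *witness* is a state together with, for each of these systems, a certificate $C$ for $A$ and integers $\mathbf w$ satisfying $\Sigma_C(\mathbf b,\mathbf w)$.

**Lemma 8.** *Let $t\ge2$ exceed the magnitudes of all integers in a program $\mathcal P$ and a template $\mathcal D$. Then the materialisation of $\mathcal P\cup\mathcal D[t]$ extends to a witness in which all integers are short.*

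We can now list all short witnesses in the order of their states. The materialisation is the state of the first one whose names take integer values at $t$.

**Theorem 9.** *For each program $\mathcal P$, there are a polynomial $p$ and a polynomial-time algorithm as follows. Given a template $\mathcal D$ of size $s$ and a binary index $i<Q=2^{p(s)}$, the algorithm either skips $i$ or returns integers $0\le r_i<q_i\le Q$ and a bit $\beta_i$. For each $t\ge Q$, some unskipped $i$ satisfies $t\equiv r_i\pmod{q_i}$, and for the least such $i$,*
$$\mathcal P\cup\mathcal D[t]\models\mathit{goal}\quad\text{if and only if}\quad\beta_i=1.$$

The least such index can be found by binary search. Together with Theorem 3, this gives our characterisation.

**Theorem 10.** *Fix $c\ge1$, and let $\mathbf K$ consist of the ordered datasets $\mathcal D$ in which at most one integer has more than $|\mathcal D|^c$ bits. A query is expressible on $\mathbf K$ if and only if it agrees on $\mathbf K$ with a query in $\Delta_2^p[\mathrm{res}]$.*

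The theorem does not extend to two long integers. One rule can test whether $t'=t+1$. In contrast, machines whose moduli are at most $Q$ cannot distinguish $(t,t+1)$ from $(t,t+1+Q!)$ when $t\ge Q$.

## 5 The Threshold

The list in Theorem 9 can be exponentially long, and its moduli together can determine an integer of exponential length. It can, however, be evaluated by a constant-depth circuit on residues. In an interval of length $2^{\mathrm{poly}(s)}$, any polynomially many residues to coprime moduli are almost independent. By a theorem of Braverman [2010], the circuit cannot tell this from full independence.

**Theorem 11.** *For each program $\mathcal P$, there is a polynomial $p'$ such that each template $\mathcal D$ of size $s$ has a density $\gamma\in[0,1]$ with the following property. For each $k\ge1$ and each finite interval $I\subseteq\mathbb N$ with $|I|\ge2^{p'(s+k)}$,*
$$\Bigl|\Pr_{t\in I}\bigl[\mathcal P\cup\mathcal D[t]\models\mathit{goal}\bigr]-\gamma\Bigr|\le2^{-k}.$$

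Thus, once the lowest $p'(s+k)$ bits of $t$ are random, all remaining bits have almost no influence on the probability of acceptance.

For $g:\mathbb N\to\mathbb N$, let $\mathbf K_g$ be the class of ordered datasets $\mathcal D$ whose integers have at most $g(|\mathcal D|)$ bits. Let Lead be the query asking for a fact $\mathit{val}(t)$ such that $t>0$ and the binary expansion of $t$ begins with $11$. For $n\ge3$, let $\mathcal D_n$ be the template with $n$ facts that consists of $\mathit{val}(T)$ and an order on $n-2$ objects.

**Theorem 12.** *Programs capture $\Delta_2^p$ on $\mathbf K_g$ if and only if $g$ is polynomially bounded. Moreover, for each program there is a polynomial $p''$ such that, for all $n\ge3$ and $\ell\ge p''(n)$, the program answers Lead correctly on $\mathcal D_n[t]$ for at most a fraction $\frac12+2^{-n}$ of the integers $t\in[2^{\ell-1},2^\ell)$.*

Since Lead is in $\mathrm P$, the type-consistent fragment of Kaminski et al. [2018] likewise does not capture $\mathrm P$ on $\mathbf K_g$ when $g$ is not polynomially bounded.

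Finally, individual queries can have a much higher threshold than the class as a whole.

**Proposition 13.** *The query asking for a fact $\mathit{val}(t)$ with $t$ a power of two is expressible on $\mathbf K_g$ if and only if $g(n)\le2^{\mathrm{poly}(n)}$.*

## 6 Conclusion and Future Work

The capture of $\Delta_2^p$ by stratified limit-linear programs extends to integers whose length is polynomial in the number of facts, and to no larger length bound. The obstruction is that a program sees a single long integer only through congruences with moduli of polynomial length.

Several questions remain. First, we have no characterisation for datasets with two or more long integers, where one can serve as a modulus for another. Second, it would be interesting to find the thresholds of other natural queries, such as primality. Third, the degree of our polynomials grows with the number of strata, and we do not know the optimal dependence.

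## A Proofs for Section 3

Let $V$ consist of the objects and integers of $\mathcal D$, together with $0$ and $1$, which the program supplies as ordinary facts. A max predicate $\mathit{pos}$ numbers the objects:
$$\mathit{first}(x)\to\mathit{pos}(x,1),\qquad \mathit{pos}(x,m)\wedge\mathit{next}(x,y)\to\mathit{pos}(y,m+1).$$
The *code* $\langle u\rangle$ of $u\in V$ is $2j+1$ if $u$ is the $j$-th object, and $2u$ if $u$ is an integer.

A rule with a variable $u$ ranging over $V$ stands for finitely many rules, in which $u$ is bound by $\lceil\mathit{pos}(u,m)\rceil$ or by a positive ordinary atom. Atoms in which $u$ has the wrong sort count as false. In each such rule, $\langle u\rangle$ is a polynomial in guarded variables, and $u$ may occur in negated input atoms.

A second stratum computes $H=1+\max_u|\langle u\rangle|$. Every number computed as a limit value is available to later strata as a guarded variable.

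Let $\mathit{bad}(x)$ be a disjunction of rule bodies over lower strata that are limit-linear with $x$ unguarded. The *counter* for $\mathit{bad}$ consists of the following rules, where $C$ is a fresh max predicate and the second rule is repeated for each disjunct:
$$\to C(0),\qquad C(x)\wedge(0\le x)\wedge\mathit{bad}(x)\to C(x+1).$$
Its limit value is the least $x\ge0$ that is not bad, provided there is one.

A *specification* is a sentence $\forall\mathbf u\,\varphi$ about an unknown number $K\in\mathbb N$ and an unknown array $F:V^\kappa\to\mathbb N$. Here $\mathbf u$ ranges over $V$, and $\varphi$ is a Boolean combination of input atoms, sort tests and linear inequalities with constant coefficients. The inequalities may mention codes, $K$, entries of $F$, and numbers and array entries computed earlier. Entries are indexed by variables, $0$ and $1$.

**Lemma A.1.** *Let $B\ge1$ be a number computed earlier. Suppose that a specification has solutions, and that its least feasible $K$ is attained with all entries at most $B$. Then three more strata compute a solution with least $K$, in a form that later rules can read. They also compute a number $M\ge\max(B,2^{|V|^\kappa})$.*

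*Proof.* For $\mathbf u\in V^\kappa$, put
$$e(\mathbf u)=\sum_{j=1}^\kappa(\langle u_j\rangle+H)(2H)^{j-1}.$$
These numbers are positive and distinct.

The first counter computes the least $L\ge B$ divisible by all positive differences $e(\mathbf u)-e(\mathbf v)$. Here $x$ is bad if $x<B$, or if some $\mathbf u,\mathbf v,y,z$ satisfy
$$x=(e(\mathbf u)-e(\mathbf v))y+z,\qquad 0<z<e(\mathbf u)-e(\mathbf v).$$

The numbers $m(\mathbf u)=1+Le(\mathbf u)$ exceed $B$ and are pairwise coprime. Indeed, a prime dividing two of them divides $L(e(\mathbf u)-e(\mathbf v))$, hence divides $L$, and hence divides $1$. A second counter of the same kind computes their least common multiple $M$, which is their product.

Let $x\ge0$ represent $K=\lfloor x/M\rfloor$ and $F[\mathbf u]=x\bmod m(\mathbf u)$. By the Chinese remainder theorem, each pair $(K,F)$ with entries at most $B$ is represented. A rule reads $K$ and $z=F[\mathbf u]$ through
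$$MK\le x<M(K+1),\qquad x\doteq m(\mathbf u)y+z,\qquad 0\le z<m(\mathbf u).$$
These comparisons are limit-linear, since $M$ and $m(\mathbf u)$ are polynomials in guarded variables.

The disjunctive normal form of $\neg\varphi$ therefore gives a condition $\mathit{bad}(x)$ that holds exactly when $x$ does not represent a solution. The third counter finds the least $x$ that does. As $K$ is nondecreasing in $x$, this solution has least $K$. $\square$

**Proof of Theorem 3.** Let $\kappa$ be a sufficiently large constant. One array can hold several arrays of smaller arity, distinguished by extra indices $0$ and $1$. A relation is represented by the positive entries of an array.

First apply Lemma A.1, with $B=2H\ge|V|$, to
$$\forall u,v\;\bigl(F[u]<K\;\wedge\;(\langle u\rangle<\langle v\rangle\to F[u]<F[v])\bigr).$$
The least $K$ is $|V|$, and $F$ is then the rank function of $V$ ordered by codes. Hence later specifications can test, without quantifiers, for successors and for first and last elements, both on $V$ and on tuples. Let $M_1$ be the number $M$ obtained.

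Next we turn the computation into a minimisation, following Krentel [1988]. Assume that both machines are clocked. As $|\mathcal D|$ is polynomial in $|V|$, we can choose $c\le\kappa$ such that $\ell=|V|^c$ exceeds the total length of the deterministic computation plus one nondeterministic computation per question.

A *run* consists of a string $v\in\{0,1\}^\ell$ and $\ell$ *records* $(k,q,r,\beta)$. In a record, $k$ is an integer in $V$, the numbers $0\le r<q$ have at most $\ell$ bits, and $\beta$ is a bit. The record is *true* if $|k|\bmod q=r$ and $\beta$ says whether $|k|<q$.

Simulate the deterministic machine, answering its $j$-th nondeterministic question positively exactly when $v_j=0$. The run is *consistent* if:

- each positively answered question has an accepting computation;
- each residue call, in these computations and in the deterministic one, is answered from a record; and
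- the last bit of $v$ is the output.

The actual computation gives a consistent run with true records. Suppose that another such run deviates from the actual answers. Its first deviation must replace a positive answer with a negative one, so its $v$ is lexicographically greater. Hence the least $v$ among consistent runs with true records ends in the correct output.

Consistency is an NP property of the ordered structure on $V$ that carries the input relations, sorts, signs and relations encoding the run. We use the following form of Fagin's theorem [Leivant, 1989; Eiter et al., 1996]: on finite structures with a successor relation and first and last elements, each NP property is defined by a sentence $\exists\mathbf R\,\forall\mathbf u\,\varphi$ with $\varphi$ quantifier-free. Thus consistency can be written as a specification.

To require that a record be true, let $q_1,\dots,q_\ell$ and $r_1,\dots,r_\ell$ be the bits of $q$ and $r$, most significant first. Give the record entries $Z,Y_1,\dots,Y_\ell$ and require
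$$Y_1=q_1Z+r_1,\qquad Y_{i+1}=2Y_i+q_{i+1}Z+r_{i+1},\qquad Y_\ell=|k|,\qquad \beta=1\leftrightarrow Z=0.$$
After a case distinction on the bits and on the sign of $k$, these conditions are linear. They say that $|k|=qZ+r$, with $\beta$ recording whether $Z=0$. They are therefore satisfiable exactly when the record is true, and all these entries are then at most $H$.

Similarly, entries $X_1=v_1$ and $X_{i+1}=2X_i+v_{i+1}$, with $K=X_\ell$, make $K$ the number with binary expansion $v$. They are below $2^\ell\le M_1$.

Apply Lemma A.1, with $B=M_1$, to the conjunction of these specifications. A last rule derives $\mathit{goal}$ if the resulting $K$ is odd. We have used $2+3+3+1=9$ strata. $\square$

## B Proofs for Section 4

A bounded number of additions, subtractions and multiplications turns $N$-short integers into $O(N)$-short integers. We use this without further mention.

Call a solution $\mathbf z$ of $G\mathbf z=\mathbf c$ over $\mathbb N$ *rigid* if it is not the midpoint of two distinct solutions over $\mathbb N$. The following observation is standard.

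**Lemma B.1.** *Let $\Delta\ge1$ bound the magnitudes of all subdeterminants of an integer matrix $G$, and let $\mathbf z$ be a rigid solution of $G\mathbf z=\mathbf c$. Then the columns of $G$ indexed by $J=\{j:z_j\ge\Delta\}$ are linearly independent.*

*Proof.* Otherwise, Cramer's rule applied to a minimal dependent subset gives an integer vector $\mathbf h\ne0$ with $G\mathbf h=0$, support in $J$ and entries of magnitude at most $\Delta$. Then $\mathbf z+\mathbf h$ and $\mathbf z-\mathbf h$ are both solutions. $\square$

Consequently, the coordinates in $J$ are given by Cramer's rule, with one common denominator, in terms of $\mathbf c$ and the remaining coordinates. The latter are smaller than $\Delta$.

**Proof of Lemma 5.** Write $\mathbf x=\mathbf x^+-\mathbf x^-$ and add slack variables. This gives a system $G\mathbf z=\mathbf b$ over $\mathbb N$ with at most $3N$ variables and $N$-short entries. Let $\mathbf z$ be the lexicographically least minimiser. It is rigid: two solutions with midpoint $\mathbf z$ would both be minimisers, and one would be lexicographically smaller.

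An $N$-short integer has magnitude at most $(N+1)2^Nt^N\le t^{3N}$. The subdeterminants of $G$ thus have magnitude at most $t^{4N^2}$. By Lemma B.1 and Cramer's rule, all $z_j$ are below $t^E$ for some $E=O(N^2)$. Write
$$z_j=\sum_{e<E}\zeta_{je}t^e,\qquad 0\le\zeta_{je}\le t-1.$$

Multiply row $i$ by the denominators of the names of its entries, substitute these expansions, and collect powers of $t$. The row becomes
$$\sum_{e=0}^{E+N}L_{ie}(\zeta)\,t^e=0,$$
where the affine forms $L_{ie}$ have integer coefficients of $\mathrm{poly}(N)$ bits.

Define the carries $k_{ie}=t^{-e}\sum_{e'<e}L_{ie'}(\zeta)t^{e'}$. They are integers because the whole sum vanishes, and
$$k_{i0}=k_{i,E+N+1}=0,\qquad L_{ie}(\zeta)=t\,k_{i,e+1}-k_{ie}.\tag{3}$$
We have $|L_{ie}(\zeta)|\le Rt$ for some $R=2^{\mathrm{poly}(N)}$. Hence $|k_{i,e+1}|\le R+|k_{ie}|/2$, and all carries have magnitude at most $2R$.

Now treat the carries as constants. Consider the system over $\mathbb N$, in unknowns $\zeta$ and $\zeta'$, that consists of (3) and the equations $\zeta_{je}+\zeta'_{je}=t-1$. It has the form
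$$G'(\zeta,\zeta')=\mathbf u+t\mathbf v,$$
where $G'$, $\mathbf u$ and $\mathbf v$ have polynomial dimensions and entries of $\mathrm{poly}(N)$ bits.

By telescoping (3), each solution of this system yields a solution of $G\mathbf z=\mathbf b$. This map is linear, and it is injective on solutions because base-$t$ expansions are unique. The digits of our $\mathbf z$ therefore give a rigid solution.

Apply Lemma B.1 to $G'$, whose subdeterminants have $\mathrm{poly}(N)$ bits. Each digit equals $(\alpha+\beta t)/q$, where $\alpha$, $\beta$ and the common denominator $q$ have $\mathrm{poly}(N)$ bits. Hence the coordinates of $\mathbf z$, and those of $\mathbf x$, are $\mathrm{poly}(N)$-short. $\square$

We next use Khinchin's flatness theorem (see [Kannan and Lovász, 1988]). It provides a constant $\omega_d$ such that, on each nonempty rational polyhedron in $\mathbb R^d$ without integer points, some nonzero integer linear form varies by at most $\omega_d$.

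The theorem is usually stated for convex bodies, but this version follows. A rational polyhedron of lower dimension lies in a rational hyperplane. A full-dimensional one is an increasing union of convex bodies. Only finitely many integer forms work for the first body, so one of them works for all.

**Proof of Lemma 7.** Both claims are proved by induction on $d$.

For claim 1, suppose that $\mathbf y$ is an integer solution. At a leaf, we get $0=\mu A\mathbf y\le\mu\mathbf b\le-1$. At a branch, write $\mathbf y=U(y_1,\mathbf y')$ with $y_1$ and $\mathbf y'$ integral. Then
$$\delta y_1\le\mu\mathbf b\le\delta(w+\omega),\qquad-\delta y_1\le\nu\mathbf b\le-\delta w.$$
Thus $y_1=w+j$ for some $0\le j\le\omega$, and $A'\mathbf y'\le\mathbf b-(w+j)\mathbf a$. This contradicts the claim for $C_j$.

For claim 2, read *short* as $\mathrm{poly}(N)$-short, and let $X=\{\mathbf y\in\mathbb R^d:A\mathbf y\le\mathbf b\}$.

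Suppose first that $X$ is empty, as it must be if $d=0$. By Farkas' lemma, some extreme ray $\mu$ of the cone $\{\mu\ge0:\mu A=0\}$ has $\mu\mathbf b<0$. It can be scaled so that its nonzero entries are $1$ or magnitudes of subdeterminants of $A$. This is a short leaf.

Otherwise, the flatness theorem gives an integer row vector $\mathbf c$ such that $\mathbf c\mathbf y$ varies by at most $\omega_d$ on $X$. After a change of sign, $c_i\ge1$ for some $i$. Let $\delta_0$ be the product of the magnitudes of all nonzero subdeterminants of $A$. It is short because $m$ and $d$ are fixed.

Take basic optimal dual solutions for maximising $\mathbf c\mathbf y$ and $-\mathbf c\mathbf y$ on $X$, and multiply them by $\delta_0$. We obtain an integer solution $(\mu,\nu,\mathbf c)$ of
$$\mu,\nu\ge0,\qquad\mu A=\delta_0\mathbf c=-\nu A,\qquad c_i\ge1\tag{4}$$
with $(\mu+\nu)\mathbf b\le\delta_0\omega_d$.

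System (4) has short coefficients and does not mention $\mathbf b$. On its integer solutions, the function $(\mu+\nu)\mathbf b$ is integer-valued, and it is nonnegative since $X\neq\emptyset$. By Lemma 5, we may replace $(\mu,\nu,\mathbf c)$ with a short minimiser.

There is a short unimodular $U$ with $\mathbf cU=(h,0,\dots,0)$ and $h\ge1$. To see this, let $(a,b)\ne(0,0)$ be short. Minimising $ua+vb$ subject to $ua+vb\ge1$ gives, by Lemma 5, short $u$ and $v$ with $ua+vb=h'=\gcd(a,b)$. The quotients $a/h'$ and $b/h'$ are short by the same lemma, being unique solutions of linear equations. The matrix
$$\begin{pmatrix}u&-b/h'\\ v&a/h'\end{pmatrix}$$
is unimodular and maps $(a,b)$ to $(h',0)$. At most $d-1$ such steps and a change of sign give $U$.

Put $\delta=\delta_0h$ and $w=\lfloor-\nu\mathbf b/\delta\rfloor$. The equations of Definition 6 hold, we have $\nu\mathbf b\le-\delta w$, and
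$$\mu\mathbf b\le\delta_0\omega_d-\nu\mathbf b<\delta\omega_d+\delta(w+1)\le\delta(w+\omega).$$
None of the systems $A'\mathbf y'\le\mathbf b-(w+j)\mathbf a$ has an integer solution, and $A'$ is short. The induction hypothesis supplies $C_0,\dots,C_\omega$. Since $d$ is fixed, only a bounded number of polynomial bounds are composed. $\square$

We now define the violation systems. Let $t$ be as in Lemma 8. The *pattern* of a state records which slots are $-\infty$, $+\infty$ or finite.

Fix a pattern and a rule of stratum $i$. Choose objects for the object variables and a fact for each positive ordinary literal; there are polynomially many choices. Each guarded variable now has only one possible value. If it occurs in a positive ordinary literal, this is the entry of the chosen fact. Otherwise it is, up to sign and a shift by one, the value of a slot in a lower stratum, and we discard the choice if that slot is not finite.

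Substitute these values into the body and the negated head. Object literals, ordinary literals and literals over infinite slots receive truth values that do not depend on $t$. We discard the choice if one of them is false. Every other conjunct is a linear inequality in the unguarded variables $\mathbf y$. This leaves a violation system
$$A\mathbf y\le B\mathbf x+\mathbf e,\tag{5}$$
where $\mathbf x$ lists the finite values of stratum $i$.

The dimensions of $A$ are bounded by the program. Each row of $B$ has at most one nonzero entry, which is $\pm1$. The entries of $A$ and $\mathbf e$ are polynomials of bounded degree in $t$ and the finite values of lower strata. All these systems can be written down, with $t$ and the values left symbolic, in time polynomial in $s$. By construction, a state with the given pattern satisfies stratum $i$ exactly when none of them has an integer solution.

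**Proof of Lemma 8.** We use induction on strata. Suppose that the finite values of the lower strata of the materialisation are short. Then so are $A$ and $\mathbf e$ in each system (5) of the current stratum. Let $\mathbf x^*$ list the finite values of this stratum.

For each system, Lemma 7(2) gives a short certificate $C$ such that $\Sigma_C(B\mathbf x^*+\mathbf e,\mathbf w_C)$ is solvable. Fix these certificates and consider
$$\bigwedge_C\Sigma_C(B\mathbf x+\mathbf e,\mathbf w_C)$$
as a system in $\mathbf x$ and all $\mathbf w_C$. It is linear, has polynomial dimensions and short coefficients, and has a solution with $\mathbf x=\mathbf x^*$.

By Lemma 7(1), the part $\mathbf x$ of any integer solution satisfies the stratum, so $\mathbf x\ge\mathbf x^*$. The sum of the coordinates of $\mathbf x$ is therefore minimal exactly at the solutions with $\mathbf x=\mathbf x^*$. By Lemma 5, one of these solutions is short. The number of strata is fixed, so all bounds remain polynomial. $\square$

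**Proof of Theorem 9.** Let $N=\mathrm{poly}(s)$ be the bound from Lemma 8. A *symbolic witness* $W$ consists of a pattern, a tree shape for each certificate, and a name of size $N$ in place of each integer. We encode symbolic witnesses by strings of a fixed polynomial length.

For a given pattern and given shapes, being a witness is a conjunction of polynomially many equations and inequalities of bounded degree in $t$ and the integers of the witness. Here unimodularity is written as $(\det U)^2=1$. Substituting names and clearing denominators turns each condition into a sign condition on a polynomial in $\mathbb Z[T]$ with coefficients of $\mathrm{poly}(s)$ bits. The same holds for the comparison of any two names of size $N$.

A nonzero integer polynomial has the sign of its leading coefficient at all arguments exceeding one plus the largest magnitude of its coefficients. Hence there is $\theta=2^{\mathrm{poly}(s)}$, large enough for Lemma 8, such that none of these signs changes on $[\theta,\infty)$ for any $W$.

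Call $W$ *valid* if its conditions hold over $\mathbb Q$ at $T=\theta$. This is decidable in polynomial time. Call $W$ *integral at $t$* if all its names take integer values at $t$. This depends only on $t\bmod q_W$, where $q_W\le2^{\mathrm{poly}(s)}$ is the product of the denominators. For each $t\ge\theta$, we have the following.

1. If $W$ is valid and integral at $t$, then it evaluates to a witness. By Lemma 7(1), its state is a model of $\mathcal P\cup\mathcal D[t]$.
2. By Lemma 8, the materialisation arises in this way.
3. The states of two symbolic witnesses compare lexicographically at $t$ as they do at $\theta$.

The materialisation is the lexicographically least model. It is thus the state at $t$ of any $W$ whose state at $\theta$ is least among those that are valid and integral at $t$.

Give $W$ a binary *key* that reflects this order. For each slot in turn, the key has a block of fixed polynomial width. The two extreme blocks stand for $\pm\infty$. A finite value $v$ at $\theta$ is recorded as $\lfloor2^{2N}v\rfloor$ plus a fixed offset. This preserves strict order, because distinct values differ by at least $2^{-2N}$.

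The algorithm reads an index as a key, followed by a symbolic witness $W$ and a number $r$. It skips the index unless $W$ is valid, the key is that of $W$, $r<q_W$, and $W$ is integral at $r$. Otherwise it returns $r$, $q_W$ and the truth value of $\mathit{goal}$ in the pattern of $W$. It remains to choose $p$ such that $Q$ exceeds $\theta$, all $q_W$ and all these indices. $\square$

**Proof of Theorem 10.** One direction is Theorem 3. For the other, fix a program. The machine calls the residue oracle with $q=2^{|\mathcal D|^c}$ and learns all integers except at most one.

If an integer $\pm t$ remains, the machine replaces it with $\pm T$ and obtains a template of size polynomial in $|\mathcal D|$. It then calls the oracle with the number $Q$ of Theorem 9, and either learns $t$ or learns that $t\ge Q$.

If all integers are known, then $\|\mathcal D\|$ is polynomial in $|\mathcal D|$, and the $\Delta_2^p$ algorithm of Kaminski et al. [2018] applies. Otherwise, a nondeterministic machine with the residue oracle can test whether some unskipped $i$ below a given bound has $t\equiv r_i\pmod{q_i}$. Binary search finds the least such $i$, and the answer is $\beta_i$. $\square$

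## C Proofs for Section 5

A distribution on bit strings is *$\kappa$-wise uniform* if any $\kappa$ of its bits are independent and uniform. We use two published results.

- **[Braverman, 2010]** For each fixed depth, there is a constant $c$ with the following property. On any $\kappa$-wise uniform distribution with $\kappa\ge(\log(S/\varepsilon))^c$, an unbounded fan-in Boolean circuit of that depth and of size $S$ accepts with probability within $\varepsilon$ of its acceptance probability on the uniform distribution.
- **[Alon et al., 2003]** If every nonempty parity of at most $\kappa$ bits of a distribution on $\{0,1\}^m$ has bias at most $\eta$, then the distribution is within statistical distance $m^\kappa\eta$ of a $\kappa$-wise uniform one.

**Proof of Theorem 11.** Let $\varepsilon=2^{-k}/8$, and let $Q$ be as in Theorem 9. For $t\in\mathbb N$, let $f(t)$ be the bit $\beta_i$ of the first congruence that $t$ satisfies, or $0$ if there is none.

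For each prime $\rho\le Q$, let $m_\rho$ be its largest power not exceeding $Q$. Every $q_i$ divides $\Pi=\prod_\rho m_\rho$, so $f$ has period $\Pi$. Let $\gamma$ be the mean of $f$ over a period.

We first encode residues by bits. Define $h$ by $2^h=Q^2/\varepsilon$. For a random $t$, put
$$\xi_\rho=\frac{(t\bmod m_\rho)+\eta_\rho}{m_\rho},$$
where the $\eta_\rho$ are independent and uniform in $[0,1)$. Let $Z$ consist of the first $h$ binary digits of each $\xi_\rho$. It has at most $Qh$ bits.

If $\xi'_\rho$ is the truncation of $\xi_\rho$ to these digits, then $\lfloor m_\rho\xi'_\rho\rfloor=t\bmod m_\rho$ unless $\eta_\rho<m_\rho2^{-h}$. Hence, whatever the distribution of $t$, all residues are decoded correctly from $Z$ except with probability at most $Q^22^{-h}=\varepsilon$.

Let $\Gamma$ be a circuit that evaluates $f$ on the decoded residues. Each congruence is a conjunction, over the primes, of functions of $h$ bits, and each such function has a disjunctive normal form with at most $2^h$ terms. In turn, $f$ is a disjunction of conjunctions of congruences and their negations. Thus $\Gamma$ has constant depth and size $\mathrm{poly}(Q/\varepsilon)$. Braverman's theorem applies to it with error $\varepsilon$ and some $\kappa=\mathrm{poly}(s+k)$.

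If $t$ is uniform modulo $\Pi$, then $Z$ is uniform by the Chinese remainder theorem. So the acceptance probability of $\Gamma$ on uniform bits is within $\varepsilon$ of $\gamma$.

Now let $t$ be uniform in $I$. Modulo a product of at most $\kappa$ of the $m_\rho$, it is within statistical distance $Q^\kappa/|I|$ of uniform. Every nonempty parity of at most $\kappa$ bits of $Z$ thus has bias at most $2Q^\kappa/|I|$. By the second cited result, $Z$ is within distance $2(Q^2h)^\kappa/|I|$ of a $\kappa$-wise uniform distribution.

Choose $p'$ such that this distance and $Q/|I|$ are both at most $\varepsilon$ whenever $|I|\ge2^{p'(s+k)}$. The program agrees with $f$ on all $t\ge Q$. Its acceptance probability on $I$ therefore differs from $\gamma$ by at most $5\varepsilon<2^{-k}$. The five errors come from the integers below $Q$, the two decodings and the two cited results. $\square$

**Proof of Theorem 12.** If $g$ is polynomially bounded, then on $\mathbf K_g$ a machine recovers each integer with one call to the residue oracle, and $\|\mathcal D\|$ is polynomial in $|\mathcal D|$. Each $\Delta_2^p$ query thus agrees on $\mathbf K_g$ with a query in $\Delta_2^p[\mathrm{res}]$, and Theorem 3 applies.

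For the lower bound, note that $\mathcal D_n$ has size $s=O(n\log n)$. Apply Theorem 11 with $k=n$, and choose a polynomial $p''$ with $p''(n)\ge p'(s+n)+2$. For $\ell\ge p''(n)$, the theorem applies to both halves of $[2^{\ell-1},2^\ell)$. Lead is false on the lower half and true on the upper half. The fraction of correct answers is therefore at most
$$\tfrac12(1-\gamma+2^{-n})+\tfrac12(\gamma+2^{-n})=\tfrac12+2^{-n}.$$
If $g$ is not polynomially bounded, then $g(n)\ge p''(n)$ for some $n\ge3$. With $\ell=g(n)$, all these datasets belong to $\mathbf K_g$, so the program does not express Lead on $\mathbf K_g$. $\square$

**Proof of Proposition 13.** If $g(n)\le2^{\mathrm{poly}(n)}$, apply Example 2 to each $\mathit{val}$ fact and use Theorem 3.

Otherwise, fix a program, and let $Q$ be the bound of Theorem 9 for $\mathcal D_n$. Since $Q=2^{\mathrm{poly}(n)}$, some $n\ge3$ has $g(n)\ge Q\log_2Q+2$. Let $2^j$ be the least power of two above $Q!$. Both $2^j$ and $2^j+Q!$ are at least $Q$ and have at most $g(n)$ bits, and they are congruent modulo every $q\le Q$. By Theorem 9, the program gives the same answer on both, although only the first is a power of two. $\square$
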